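\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\lra}{\longrightarrow}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\diam}{\mathrm{diam}}

\begin{document}

\title{Contracting gradient flows and a strong law of large numbers\\ on thickened Gromov hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
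\maketitle

\begin{abstract}
We enlarge a geodesic $\delta$-hyperbolic space $X$, $\delta>0$, to a canonical metric space $\hX$ lying within distance $4\delta$ of $X$. We show that every roughly $K$-convex function on $X$ ($K \ge 0$; bounded on bounded sets, possibly discontinuous) generates a semigroup on $\hX$ which is $e^{-Kt}$-Lipschitz with no additive term. The semigroup satisfies the evolution variational inequality up to errors controlled by $\delta$ and the defect of convexity. For separable $X$, the same construction assigns to each probability measure of finite first moment an approximate barycenter in $\hX$. This point is exactly $1$-Lipschitz in the Wasserstein distance, and it is the almost sure limit of a recursion of Sturm's type in which geodesics are replaced with our flows. These results answer Ohta's question on roughly convex functions.
\end{abstract}

\section{Introduction}

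This article concerns the program, started by Ohta \cite{Oh1,Oh2}, of developing convex optimization on Gromov hyperbolic spaces. Its model is the theory of complete $\CAT(0)$-spaces (see \cite{AGS,Ba1}). There a lower semi-continuous $K$-convex function $f$ has a gradient flow, whose trajectories $\xi$ are characterized by the \emph{evolution variational inequality}
\begin{equation}\label{eq:EVI0}
\frac{1}{2}\frac{d}{dt} d^2\big(\xi(t),y\big) +\frac{K}{2} d^2\big(\xi(t),y\big) \le f(y)-f\big(\xi(t)\big),
\end{equation}
and the flow at time $t$ is $e^{-Kt}$-Lipschitz. Barycenters are $1$-Lipschitz in the Wasserstein distance $W_1$. Moreover, by Sturm's \emph{law of large numbers} \cite{St}, they are reached by moving, at the $n$-th step, the fraction $1/n$ of the way toward a random sample. Outside the Riemannian world, the contraction of gradient flows fails already in normed spaces \cite{OS}.

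Gromov hyperbolic spaces include many non-Riemannian examples. In a geodesic $\delta$-hyperbolic space, Ohta obtained a contraction estimate for one proximal step \cite{Oh1}, as well as a Wasserstein contraction and a law of large numbers \cite{Oh2}. These estimates have additive errors. Since an error is paid at every step, the steps must be long compared with $\delta$, and the bounds deteriorate under iteration. The errors in \cite{Oh2} also grow with the diameter of the data, and the law of large numbers there is a bound in expectation at one finite time. A further difficulty is that geodesically convex functions are scarce: on a metric graph in which every edge lies on a cycle, they are constant. Accordingly, \cite[Remark~6.3]{Oh2} asks for a notion of \emph{roughly convex functions} that contains the distance function or its square, and for a way to reduce the dependence on the diameter.

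We show that the additive error in the contraction need be paid only once, by enlarging the space. We embed $X$ isometrically into a metric space $\hX$, every point of which is within $4\delta$ of $X$. For $f:X \lra \R$, let $f_\rho(r)$ be the infimum of $f$ over the points of $X$ within distance $\rho$ of $r$. We call $f$ \emph{roughly $K$-convex with error $\ve$} if it is bounded on bounded sets and any $x,y \in X$ are joined by a minimal geodesic $\gamma$ such that
\[ f_{2\delta}\big(\gamma(t)\big) \le (1-t)f(x)+tf(y)-\frac{K}{2}(1-t)t\,d^2(x,y)+\ve. \]
Both $d(z,\cdot)$ (for $K=0$) and $d^2(z,\cdot)/2$ (for $K=1$) are examples with $\ve=0$. Our main result, Theorem~\ref{th:flow}, says that for $K \ge 0$ such a function generates a semigroup $(\Phi_t)_{t \ge 0}$ on $\hX$ with
\[ d\big(\Phi_t(r),\Phi_t(r')\big) \le e^{-Kt} d(r,r'). \]
Its trajectories satisfy \eqref{eq:EVI0} with $f_{40\delta}(\xi(t))$ in place of $f(\xi(t))$ and with the additional term $\ve+32K\delta\, d(\xi(t),y)$. Replacing the trajectories with nearby points of $X$ costs $8\delta$ in the contraction estimate, whatever the time and the function are. For $K=0$, the existence of such trajectories conversely implies rough convexity, with a larger $\delta$. The enlargement of $X$ cannot be avoided (see Remark~\ref{rm:conv} for both facts).

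The generators of these semigroups can be averaged. For separable $X$, this leads to a point $\beta(\mu) \in \hX$ for every probability measure $\mu$ of finite first moment, such that
\[ d\big(\beta(\mu),\beta(\nu)\big) \le W_1(\mu,\nu). \]
The point $\beta(\mu)$ is an approximate barycenter in the sense of \cite{Oh2}, and a balancing condition in $X$ locates it up to $120\delta$, however widely $\mu$ is spread (Theorem~\ref{th:Wcont}). We then run Sturm's recursion with the flows toward the samples in place of geodesics, and prove that it converges almost surely to $\beta(\mu)$ (Theorem~\ref{th:LLN}). The steps tend to $0$, and no boundedness is assumed. We also obtain a deterministic version for finitely many roughly $K$-convex functions with $K>0$ (Theorem~\ref{th:nodice}). Under a third moment assumption, we obtain a Berry--Esseen estimate, up to a shift of $84\delta$, for the position of empirical barycenters along a geodesic (Proposition~\ref{pr:BE}). All these statements concern the flows and barycenters constructed here. They are not estimates for the usual proximal operator of $X$ or for exact minimizers of the variance.

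The construction is explicit. A point $r \in \hX$ is described by its distances $r(y)$ to the points $y \in X$. We let $r(y)$ decrease at the largest rate certified by a difference quotient of $f$ between two points lying roughly on the way from $r$ to $y$. When $r$ moves straight away from $y$, the set of such pairs only grows. This is a maximum principle, and it gives the exact contraction. Rough convexity keeps the rates compatible with the triangle inequality, and a barrier term keeps $r$ near $X$.

Several ingredients are classical. The space $\hX$ is a neighborhood, among Kat\v{e}tov functions \cite{Ka}, of the injective hull of Isbell \cite{Is} and Dress \cite{Dr}. Lang \cite{La} showed that this hull is close to $X$, and Lemma~\ref{lm:foot} adapts his argument. The differential equation is handled by standard methods for accretive operators and invariant sets \cite{CL,Ma}. Our difference quotients are in the spirit of $\ve$-subgradients \cite{BR}, and the averaging argument is of a kind familiar from stochastic approximation \cite{KC}. Some $1$-Lipschitz barycenter map exists on every injective space (see \cite{Bas}, and \cite{Na} for Busemann spaces). What is new about $\beta$ is that it also approximates the minimizers of the variance and is the limit of the recursion. Contracting flows were used to prove laws of large numbers for positive operators in \cite{LP2,LeP}. For extensions of Sturm's theorem within $\CAT(0)$-spaces we refer to \cite{AnGS,Ba2,LP1,Pi}, and for convex functions unbounded below on hyperbolic spaces to \cite{Oh3}.

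In Section~\ref{sc:pre} we define $\hX$. Section~\ref{sc:mono} constructs contraction semigroups from monotone data on $X$. We apply this to roughly convex functions in Section~\ref{sc:flow} and to barycenters in Section~\ref{sc:Wcont}. Section~\ref{sc:LLN} contains the limit theorems.

\section{Preliminaries}\label{sc:pre}

We write $a \wedge b:=\min\{a,b\}$ and $a \vee b:=\max\{a,b\}$.

\subsection{Gromov hyperbolic spaces}

The \emph{Gromov product} is $(x|y)_p:=\{d(p,x)+d(p,y)-d(x,y)\}/2$. Throughout the article, $\delta>0$ and $(X,d)$ is a geodesic space which is \emph{$\delta$-hyperbolic} \cite{Gr}, that is,
\begin{equation}\label{eq:hyp}
(x|z)_p \ge (x|y)_p \wedge (y|z)_p -\delta \qquad \text{for all } p,x,y,z \in X.
\end{equation}
We assume neither properness nor completeness, and $\delta$ may always be replaced with a larger number. Minimal geodesics are parametrized by $[0,1]$ with constant speed.

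\begin{lemma}[Points on a geodesic]\label{lm:geod}
If $w$ lies on a minimal geodesic from $x$ to $y$, then every $v \in X$ satisfies
\[ d(v,w) \le \big\{ d(v,x)-d(w,x) \big\} \vee \big\{ d(v,y)-d(w,y) \big\} +2\delta. \]
\end{lemma}

\begin{proof}
This is the inequality $0=(x|y)_w \ge (x|v)_w \wedge (v|y)_w-\delta$.
\end{proof}

\subsection{The thickening}

Let $\cK$ be the set of functions $r:X \lra [0,\infty)$ such that
\[ |r(y)-r(z)| \le d(y,z) \le r(y)+r(z) \qquad \text{for all } y,z \in X. \]
Denote by $\|\cdot\|$ the supremum norm on $\ell^\infty(X)$, and put $d(r,r'):=\|r-r'\|$. We identify $x \in X$ with $d(x,\cdot) \in \cK$. Since $|r(y)-d(x,y)| \le r(x)$, with equality at $y=x$, we have
\[ d(r,x)=r(x). \]
Thus $X$ is isometrically embedded in $\cK$, and $\cK$ is a closed convex subset of a translate of the Banach space $\ell^\infty(X)$.

\begin{definition}[Thickening]\label{df:hX}
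For $r \in \cK$ and $y \in X$, set
\[ e_r(y):=\inf_{z \in X} \big\{ r(y)+r(z)-d(y,z) \big\} \ge 0. \]
The \emph{thickening} of $X$ is $\hX:=\{ r \in \cK \,|\, \sup_X e_r<\delta \}$. A set $\Omega \subset \hX$ is said to be \emph{tame} if it is bounded and $\sup_{r \in \Omega} \sup_X e_r<\delta$.
\end{definition}

The set $\{ r \,|\, e_r \equiv 0 \}$ is the injective hull of $X$, and it contains $X$. Since $|e_r-e_{r'}| \le 2d(r,r')$, small closed balls of $\cK$ around points of $\hX$ are tame, and the closure in $\cK$ of a tame set is tame. Isometries of $X$ act isometrically on $\hX$, and all the constructions below commute with this action.

\begin{lemma}[$\hX$ is close to $X$]\label{lm:foot}
For every $r \in \hX$, there is $w \in X$ with $d(r,w) \le 4\delta$.
\end{lemma}

We call any such $w$ a \emph{foot} of $r$. It satisfies $|r(y)-d(w,y)| \le 4\delta$ for all $y \in X$.

\begin{proof}
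Take $x,y \in X$ with $r(x)+r(y)<d(x,y)+\delta$. Let $w$ be the point on a minimal geodesic between them with $2d(w,x)=d(x,y)+r(x)-r(y)$. Then
\[ r(x)-d(w,x)=r(y)-d(w,y)<\frac{\delta}{2}. \]
Choose $v \in X$ with $r(w)<d(v,w)-r(v)+\delta$. Lemma~\ref{lm:geod}, together with $d(v,x) \le r(v)+r(x)$ and $d(v,y) \le r(v)+r(y)$, gives $d(v,w)-r(v)<5\delta/2$. Hence $r(w)<4\delta$.
\end{proof}

\section{Monotone operators}\label{sc:mono}

We consider maps $A:\hX \lra \ell^\infty(X)$ and write $A(r,y)$ for the value of $A(r)$ at $y$. One should read it as the rate at which $r$ is required to approach $y$. For $r,r' \in \hX$ and $y,y' \in X$, we put
\[ \eta=\eta(r,y;r',y'):=d(r,r')+r'(y')+d(y',y)-r(y) \ge 0. \]

\begin{definition}[Monotone operators]\label{df:mono}
Let $K \ge 0$. We say that $A$ is \emph{$K$-monotone} if the following hold.
\begin{enumerate}
\item[(M1)] On each bounded set $\Omega \subset \hX$, the map $A$ is bounded and there is $c \ge 0$ such that
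\[ A(r,y)-A(r',y') \ge Kd(r,r')-c\eta \qquad \text{for all } r,r' \in \Omega,\ y,y' \in X. \]
\item[(M2)] $A(r,y)+A(r,z) \le 0$ whenever $r(y)+r(z) \le d(y,z)+\delta$.
\end{enumerate}
\end{definition}

Convex combinations of $K$-monotone operators are clearly $K$-monotone. To confine the motion to $\hX$, we add a barrier which does not depend on $A$:
\begin{equation}\label{eq:V}
B(r,y):=\frac{e_r(y)}{\delta-e_r(y)} \ge 0, \qquad V(r):=-A(r)-B(r).
\end{equation}
We call $V$ the \emph{vector field} of $A$.

\begin{lemma}[Explicit steps]\label{lm:Euler}
Let $A$ be $K$-monotone and $\Omega$ be tame. For all sufficiently small $\tau>0$, the map $T_\tau(r):=r+\tau V(r)$ sends $\Omega$ into $\cK$ and satisfies
\[ d\big(T_\tau(r),T_\tau(r')\big) \le (1-K\tau)d(r,r') \qquad \text{for all } r,r' \in \Omega. \]
In particular, $V$ is Lipschitz on $\Omega$.
\end{lemma}

\begin{proof}
For every $z \in X$ we have
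\[ r(y)+r(z)-d(y,z) \ge r'(y')+r'(z)-d(y',z)-\eta, \]
so that $e_r(y) \ge e_{r'}(y')-\eta$. The function $u \mapsto u/(\delta-u)$ is increasing, and it is Lipschitz on compact subsets of $[0,\delta)$. Hence there is $c>0$ such that, on $\Omega$,
\[ \|V(r)\| \le c\delta, \qquad B(r,y) \le ce_r(y), \qquad V(r,y)-V(r',y') \le -Kd(r,r')+c\eta. \]
Let $\tau \le 1/(2c)$. Since $r(y)-r'(y')=d(r,r')+d(y,y')-\eta$, we obtain
\[ T_\tau(r)(y)-T_\tau(r')(y') \le (1-K\tau)d(r,r')+d(y,y'). \]
Taking $y=y'$ gives the asserted estimate, and taking $r=r'$ shows that $T_\tau(r)$ is $1$-Lipschitz.

It remains to check that $T_\tau(r)(y)+T_\tau(r)(z)-d(y,z) \ge 0$. Put $u:=r(y)+r(z)-d(y,z)$. If $u \le \delta$, then (M2) and $e_r(y) \vee e_r(z) \le u$ bound this quantity from below by $u-2c\tau u \ge 0$. If $u>\delta$, then it is at least $\delta-2c\tau\delta \ge 0$.
\end{proof}

\begin{theorem}[Generation of semigroups]\label{th:gen}
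Let $A$ be $K$-monotone. From each $r \in \hX$ there starts a unique $C^1$-solution $\xi:[0,\infty) \lra \hX$ of $\dot{\xi}=V(\xi)$, which we denote by $\Phi^A_t(r):=\xi(t)$. For every $C^1$-curve $\zeta$ in $\hX$, the upper right derivative satisfies
\begin{equation}\label{eq:comp}
\frac{d^+}{dt} d\big(\xi(t),\zeta(t)\big) \le -Kd\big(\xi(t),\zeta(t)\big) +\big\| \dot{\zeta}(t)-V\big(\zeta(t)\big) \big\|.
\end{equation}
In particular, $(\Phi^A_t)_{t \ge 0}$ is a semigroup and $\Phi^A_t$ is $e^{-Kt}$-Lipschitz. If $K>0$, then $V$ has a unique zero $p \in \hX$, and
\begin{equation}\label{eq:rest}
A(p,y) \le 0 \qquad \text{for all } y \in X.
\end{equation}
\end{theorem}

We call $p$ the \emph{rest point} of $A$.

\begin{proof}
Take a tame closed ball $\Omega$ of $\cK$ around $r$, and $\tau$ as in Lemma~\ref{lm:Euler}. The initial value problem is equivalent to
\[ \xi(t)=e^{-t/\tau}r+\frac{1}{\tau}\int_0^t e^{-(t-s)/\tau}\, T_\tau\big(\xi(s)\big) \,ds. \]
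For a continuous curve $\xi$ in $\Omega$, the right-hand side lies in the closed convex set $\cK$. For small $t_1>0$, it therefore defines a strict contraction of $C([0,t_1],\Omega)$ into itself. This gives a local solution.

For any solution $\xi$ we have, as $h \downarrow 0$,
\begin{align*}
\xi(t+h) &=T_h\big(\xi(t)\big)+o(h), \\
\zeta(t+h) &=T_h\big(\zeta(t)\big)+h\big\{ \dot{\zeta}(t)-V\big(\zeta(t)\big) \big\}+o(h).
\end{align*}
Lemma~\ref{lm:Euler} for the tame set $\{\xi(t),\zeta(t)\}$ yields \eqref{eq:comp}. Uniqueness and the contraction follow by Gronwall's inequality.

Let $[0,t_*)$ be the maximal interval of existence. Comparing $\xi$ with $\xi(\cdot+h)$ and letting $h \downarrow 0$, we find $\|V(\xi(t))\| \le e^{-Kt}\|V(r)\|$. Suppose that $t_*<\infty$ or $K>0$. Then $\xi$ has finite length, so $A$ is bounded along it, and so is $B=-V-A$. Thus the image of $\xi$ is tame, and $\xi(t)$ converges to some $p \in \hX$ as $t \uparrow t_*$. By local existence at $p$, this excludes $t_*<\infty$. If $K>0$, then $V(p)=0$ by continuity, and the zero is unique by the contraction. Finally, $A(p)=-B(p) \le 0$.
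\end{proof}

We now produce monotone operators from data on $X$ which need not have any continuity. A quadruple $(x',x,v,v')$ in $X$ is said to be \emph{aligned} if
\begin{equation}\label{eq:align}
d(x',x)+d(x,v)+d(v,v') \le d(x',v')+19\delta.
\end{equation}

\begin{definition}[Monotone slopes]\label{df:slope}
A function $\lambda:X \times X \lra \R$ is a \emph{$K$-monotone slope} if $x \mapsto \lambda(x,x)$ is bounded below on bounded sets and
\begin{equation}\label{eq:slope}
\lambda(x,x')+\lambda(v,v') \le -K\big\{ d(x,v)+\delta \big\}
\end{equation}
for every aligned quadruple $(x',x,v,v')$.
\end{definition}

Given $r \in \hX$, $y \in X$ and $\theta \in [8\delta,9\delta]$, we say that a pair $(x,x')$ is \emph{$\theta$-admissible} for $(r,y)$ if
\[ r(x)+d(x,x')+d(x',y) \le r(y)+\theta. \]
Taking the supremum over such pairs, we define
\begin{equation}\label{eq:A}
\begin{split}
A_\theta(r,y) &:=\sup_{(x,x')} \Big[ \lambda(x,x')+K\big\{ r(y)-d(x,x')-d(x',y) \big\} \Big], \\
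A^\lambda(r,y) &:=\frac{1}{\delta}\int_{8\delta}^{9\delta} A_\theta(r,y) \,d\theta.
\end{split}
\end{equation}
The integrand is nondecreasing in $\theta$. The averaging in $\theta$ is what makes $A^\lambda$ continuous.

\begin{proposition}[From slopes to operators]\label{pr:slope}
If $\lambda$ is a $K$-monotone slope, then $A^\lambda$ is a $K$-monotone operator. For every foot $w$ of $r$ and every $y \in X$, we have
\begin{equation}\label{eq:lower}
A^\lambda(r,y) \ge \lambda(w,y)-4K\delta.
\end{equation}
\end{proposition}

\begin{proof}
The pairs $(w,y)$ and $(w,w)$ are $8\delta$-admissible, and $r(y)-d(w,y) \ge -4\delta$. Hence
\[ A_\theta(r,y) \ge \lambda(w,y) \vee \lambda(w,w)-4K\delta, \]
which contains \eqref{eq:lower}. If $(x,x')$ is $9\delta$-admissible, then $r(x)+d(x,x') \le r(x')+9\delta$. This gives $d(w,x)+d(x,x') \le d(w,x')+17\delta$, so $(x',x,w,w)$ is aligned. The term in braces in \eqref{eq:A} is at most $r(x) \le d(x,w)+4\delta$. By \eqref{eq:slope}, we get $A_\theta(r,y) \le 3K\delta-\lambda(w,w)$. Altogether,
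\begin{equation}\label{eq:bound}
|A_\theta(r,y)| \le 4K\delta-\lambda(w,w).
\end{equation}

We next prove (M1). A pair which is $\theta$-admissible for $(r',y')$ is $(\theta+\eta)$-admissible for $(r,y)$, by the triangle inequality and the definition of $\eta$. Moreover,
\[ r(y)-d(x',y) \ge r'(y')-d(x',y')+d(r,r')-\eta. \]
Therefore, when both $\theta$ and $\theta+\eta$ lie in $[8\delta,9\delta]$,
\[ A_{\theta+\eta}(r,y) \ge A_\theta(r',y')+K\big\{ d(r,r')-\eta \big\}. \]
Let $\Omega$ be bounded. Let $M$ be an upper bound for $K\diam(\Omega)$ and for the right-hand side of \eqref{eq:bound} at all feet of points of $\Omega$. If $r,r' \in \Omega$ and $\eta \le \delta$, then integration gives
\[ \delta\big\{ A^\lambda(r,y)-A^\lambda(r',y') \big\} \ge (\delta-\eta)K\big\{ d(r,r')-\eta \big\}-2M\eta. \]
This implies the inequality in (M1) with
\begin{equation}\label{eq:c}
c=K+\frac{3M}{\delta}.
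\end{equation}
If $\eta>\delta$, the same inequality holds because its left-hand side is at least $-2M$.

Finally we prove (M2). Suppose that $r(y)+r(z) \le d(y,z)+\delta$, and let $(x,x')$ and $(v,v')$ be $9\delta$-admissible for $(r,y)$ and $(r,z)$, respectively. Denote by $b$ the sum of the two corresponding terms in braces in \eqref{eq:A}. Admissibility gives
\[ b \ge r(x)+r(v)-18\delta \ge d(x,v)-18\delta. \]
On the other hand, $d(y,z) \le d(y,x')+d(x',v')+d(v',z)$ gives
\[ b \le d(x',v')-d(x,x')-d(v,v')+\delta \le d(x,v)+\delta. \]
These inequalities show that $(x',x,v,v')$ is aligned. Then \eqref{eq:slope} yields $\lambda(x,x')+\lambda(v,v')+Kb \le 0$, and (M2) follows.
\end{proof}

\section{Gradient flows for roughly convex functions}\label{sc:flow}

For $f:X \lra \R$ and $r \in \hX$, recall the notation
\[ f_\rho(r):=\inf\{ f(v) \,|\, v \in X,\ d(v,r) \le \rho \}. \]

\begin{definition}[Rough convexity]\label{df:conv}
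Let $K,\ve \ge 0$. A function $f:X \lra \R$ is \emph{roughly $K$-convex with error $\ve$} if it is bounded on bounded sets and any $x,y \in X$ are joined by a minimal geodesic $\gamma$ such that, for all $t \in [0,1]$,
\begin{equation}\label{eq:conv}
f_{2\delta}\big(\gamma(t)\big) \le (1-t)f(x)+tf(y)-\frac{K}{2}(1-t)t\,d^2(x,y)+\ve.
\end{equation}
\end{definition}

Any other radius in place of $2\delta$ is covered by increasing $\delta$.

\begin{example}\label{ex:conv}
\begin{enumerate}[(a)]
\item A geodesically $K$-convex function which is bounded on bounded sets satisfies \eqref{eq:conv} with $\ve=0$.
\item Fix $z \in X$, and put $m:=\{d(z,x)-td(x,y)\} \vee \{d(z,y)-(1-t)d(x,y)\} \ge 0$. By Lemma~\ref{lm:geod}, moving at most $2\delta$ from $\gamma(t)$ toward $z$ leads to a point $v$ with $d(z,v) \le m$. The triangle inequality gives $m \le (1-t)d(z,x)+td(z,y)$ and, as in the proof of \cite[Lemma~3.2]{Oh2},
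\[ m^2 \le (1-t)d^2(z,x)+td^2(z,y)-(1-t)t\,d^2(x,y). \]
Thus every convex nondecreasing function of $d(z,\cdot)$ is roughly $0$-convex, and $d^2(z,\cdot)/2$ is roughly $1$-convex, both with $\ve=0$.
\end{enumerate}
\end{example}

\begin{lemma}[Subgradient inequality]\label{lm:sub}
Let $f$ be roughly $K$-convex with error $\ve$. Then
\[ \lambda(x,x'):=\sup_{\ell>0,\ |\ell-d(x,x')| \le 4\delta} \bigg\{ \frac{f_{36\delta}(x)-f(x')-\ve}{\ell}+\frac{K}{2}\ell-28K\delta \bigg\} \]
is a $K$-monotone slope. The operator $A^f:=A^\lambda$ satisfies, for all $r \in \hX$ and $y \in X$,
\begin{equation}\label{eq:sub}
f(y) \ge f_{40\delta}(r)-r(y)A^f(r,y)+\frac{K}{2}r(y)^2-32K\delta\, r(y)-\ve.
\end{equation}
\end{lemma}

\begin{proof}
Let $(x',x,v,v')$ be aligned, and take $\ell,m>0$ with $|\ell-d(x,x')| \le 4\delta$ and $|m-d(v,v')| \le 4\delta$. Put
\[ k:=d(x,v)+\delta, \qquad N:=\ell+k+m, \qquad D:=d(x',v'), \qquad t:=\frac{\ell}{N}. \]
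By \eqref{eq:align}, we have $D \ge N-28\delta$. Let $\gamma$ be a minimal geodesic from $x'$ to $v'$ satisfying \eqref{eq:conv}. Then
\begin{align*}
d\big(\gamma(t),x'\big) &\ge \ell-28\delta \ge d(x,x')-32\delta, \\
d\big(\gamma(t),v'\big) &\ge k+m-28\delta \ge d(x,v')-31\delta.
\end{align*}
Lemma~\ref{lm:geod} gives $d(x,\gamma(t)) \le 34\delta$, and hence $f_{36\delta}(x) \le f_{2\delta}(\gamma(t))$. Since $D^2 \ge N^2-2N(N-D) \ge N^2-56\delta N$, we also have
\[ (1-t)tD^2 \ge \ell(N-\ell)-56\delta\ell. \]
Substituting these into \eqref{eq:conv} and dividing by $\ell$, we obtain
\[ \frac{f_{36\delta}(x)-f(x')-\ve}{\ell}+\frac{K}{2}\ell-28K\delta \le \frac{f(v')-f(x')}{N}-\frac{K}{2}N+K\ell. \]
The same holds with $(x,x',\ell)$ and $(v,v',m)$ interchanged, and the two right-hand sides add up to $-Kk$. Applied to the aligned quadruple $(x',x,x,x)$, this shows that $\lambda$ is finite. In general it gives \eqref{eq:slope}. Choosing $\ell=\delta$ shows that $\lambda(x,x)$ is bounded below on bounded sets.

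If $r(y)=0$, then \eqref{eq:sub} is clear. Otherwise, let $w$ be a foot of $r$ and choose $\ell=r(y)$ in the definition of $\lambda(w,y)$. Then \eqref{eq:lower} and $f_{36\delta}(w) \ge f_{40\delta}(r)$ yield \eqref{eq:sub}.
\end{proof}

We are ready to prove our main theorem.

\begin{theorem}[Contracting gradient flow]\label{th:flow}
Let $f:X \lra \R$ be roughly $K$-convex with error $\ve$, where $K,\ve \ge 0$. Then the semigroup $\Phi_t:=\Phi^{A^f}_t$ on $\hX$ has the following properties.
\begin{enumerate}[{\rm (i)}]
\item For all $r,r' \in \hX$ and $t \ge 0$,
\[ d\big(\Phi_t(r),\Phi_t(r')\big) \le e^{-Kt}d(r,r'). \]
\item Every trajectory $\xi(t)=\Phi_t(r)$ satisfies, for all $y \in X$ and $t \ge 0$,
\begin{equation}\label{eq:EVI}
\begin{split}
&\frac{1}{2}\frac{d}{dt}d^2\big(\xi(t),y\big)+\frac{K}{2}d^2\big(\xi(t),y\big) \\
&\qquad \le f(y)-f_{40\delta}\big(\xi(t)\big)+\ve+32K\delta\, d\big(\xi(t),y\big).
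\end{split}
\end{equation}
\item If $K=0$, then for all $y \in X$ and $t>0$,
\[ \inf_{s \in [0,t]} f_{40\delta}\big(\xi(s)\big) \le f(y)+\frac{d^2(r,y)}{2t}+\ve. \]
If moreover $\ve=0$, then the same bound holds for $f_{41\delta}(\xi(t))$.
\item If $K>0$, then all trajectories converge exponentially to one point $p \in \hX$, and every minimizer $y$ of $f$ satisfies $d(p,y) \le 64\delta+\sqrt{2\ve/K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from Lemma~\ref{lm:sub}, Proposition~\ref{pr:slope} and Theorem~\ref{th:gen}. Since $d(\xi(t),y)=\xi(t)(y)$ and $B \ge 0$, we have
\begin{equation}\label{eq:rate}
\frac{d}{dt}d\big(\xi(t),y\big) \le -A^f\big(\xi(t),y\big).
\end{equation}
Multiplying by $d(\xi(t),y)$ and using \eqref{eq:sub} gives (ii).

The first part of (iii) is obtained by integrating \eqref{eq:EVI}. For the second, take $a>f(y)+d^2(r,y)/(2t)$ and put $Y:=\{ v \in X \,|\, f(v) \le a \}$. By the first part, $d(\xi(s),Y) \le 40\delta$ for some $s \le t$. On any time interval where $d(\xi,Y)>40\delta$, we have $f_{40\delta}(\xi) \ge a$, so by \eqref{eq:EVI} the distance from $\xi$ to each point of $Y$ is nonincreasing there. Hence $d(\xi(t),Y) \le 40\delta$, and $f_{41\delta}(\xi(t)) \le a$.

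In (iv), let $p$ be the rest point of $A^f$. The convergence follows from (i). For a minimizer $y$, \eqref{eq:rest} and \eqref{eq:sub} give $Kd^2(p,y)/2 \le 32K\delta\, d(p,y)+\ve$, which implies the bound.
\end{proof}

In terms of $X$ alone, if $x_t$ and $y_t$ are feet of $\Phi_t(x)$ and $\Phi_t(y)$, then
\[ d(x_t,y_t) \le e^{-Kt}d(x,y)+8\delta \qquad \text{for all } t \ge 0. \]

\begin{remark}[On the hypotheses]\label{rm:conv}
\begin{enumerate}[(a)]
\item Rough convexity is necessary, by an argument going back to \cite{DS}. Let $K=0$, let $\gamma$ be a minimal geodesic from $x$ to $y$, and suppose that \eqref{eq:EVI} holds for a $C^1$-curve $\xi$ starting from $\gamma(s)$. By the triangle inequality,
\[ (1-s)d^2\big(\xi(t),x\big)+sd^2\big(\xi(t),y\big) \ge (1-s)s\,d^2(x,y), \]
with equality at $t=0$. Differentiating there gives $f_{40\delta}(\gamma(s)) \le (1-s)f(x)+sf(y)+\ve$. This is \eqref{eq:conv} with $20\delta$ in place of $\delta$.
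\item One cannot replace $\hX$ with $X$. A continuous semigroup on $X$ satisfying (i) with $K>0$ would deform every loop into loops of arbitrarily small diameter. This is impossible in a graph containing a cycle, although $d^2(z,\cdot)/2$ is always roughly $1$-convex.
\end{enumerate}
\end{remark}

\section{Wasserstein contraction property}\label{sc:Wcont}

In this section $X$ is separable. We denote by $\cP^1(X)$ the set of Borel probability measures of finite first moment, and by $W_1(\mu,\nu)$ the infimum of the mean distance over all couplings of $\mu$ and $\nu$. Following \cite{Oh2}, the \emph{barycentric set} $\cB(\mu,\ve)$ consists of the points $w \in X$ such that
\[ \int_X \big\{ d^2(w,z)-d^2(y,z) \big\} \,\mu(dz) \le \ve \qquad \text{for all } y \in X. \]

One could apply Lemma~\ref{lm:sub} to $d^2(z,\cdot)/2$, but a more precise slope is available. In a tree, this function decreases at the rate $d(x,z)$ in the direction from $x$ to $z$, and increases at that rate in every other direction. We therefore set
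\[ \sigma_z(x,y):=\begin{cases} d(x,z) & \text{if } (y|z)_x \ge 22\delta, \\ -d(x,z) & \text{if } (y|z)_x<22\delta. \end{cases} \]
The triangle inequality in the first case, and the definition of $(y|z)_x$ in the second, give
\begin{equation}\label{eq:sigma}
\sigma_z(x,y) \ge d(x,y)-d(y,z)-44\delta.
\end{equation}

\begin{lemma}\label{lm:sigma}
For every aligned quadruple $(x',x,v,v')$ and all $z,z' \in X$, we have
\[ \sigma_z(x,x')+\sigma_{z'}(v,v') \le d(z,z')-d(x,v)+63\delta. \]
\end{lemma}

\begin{proof}
If both terms fall under the second case of the definition, this follows from the triangle inequality. By symmetry we may thus assume $(x'|z)_x \ge 22\delta$. From \eqref{eq:align} we find that each of $(x'|v)_x$, $(x'|v')_x$ and $(x|v')_v$ is at most $19\delta/2$. Then \eqref{eq:hyp} shows that $(z|v)_x$ and $(z|v')_x$ are at most $21\delta/2$. The first of these bounds reads
\begin{equation}\label{eq:zv}
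d(z,v) \ge d(z,x)+d(x,v)-21\delta,
\end{equation}
and it settles the case $\sigma_{z'}(v,v')=-d(v,z')$.

Suppose finally that $(v'|z')_v \ge 22\delta$. We have
\[ d(z,v') \ge d(z,x)+d(x,v')-21\delta \ge d(z,v)+d(v,v')-40\delta, \]
that is, $(z|v')_v \le 20\delta$. Hence $(z|z')_v \le 21\delta$ by \eqref{eq:hyp}. Together with \eqref{eq:zv}, this gives
\[ d(z,z') \ge d(z,x)+d(x,v)+d(v,z')-63\delta, \]
as required.
\end{proof}

We regularize $\sigma_z$ in the variable $z$ by
\[ \lambda_z(x,y):=\sup_{z' \in X} \big\{ \sigma_{z'}(x,y)-d(z,z') \big\}-32\delta. \]
Then $|\lambda_z(x,y)+32\delta| \le d(x,z)$, and $\lambda_z$ is a $1$-monotone slope by Lemma~\ref{lm:sigma}. Put $A_z:=A^{\lambda_z}$. Since $\lambda_z(x,y)$ is $1$-Lipschitz in $z$, we see from \eqref{eq:A} and \eqref{eq:lower} that
\begin{equation}\label{eq:Az}
\|A_z(r)-A_{z'}(r)\| \le d(z,z'), \qquad A_z(r,y) \ge \sigma_z(w,y)-36\delta
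\end{equation}
for every foot $w$ of $r$. On a fixed bounded subset of $\hX$, the constants in \eqref{eq:bound} and \eqref{eq:c} grow at most linearly in the distance from $z$ to a base point. Therefore, for $\mu \in \cP^1(X)$,
\[ A_\mu(r,y):=\int_X A_z(r,y) \,\mu(dz) \]
is a $1$-monotone operator.

\begin{definition}[Barycenters in $\hX$]\label{df:bary}
For $\mu \in \cP^1(X)$, let $\beta(\mu) \in \hX$ be the rest point of $A_\mu$. We say that $w \in X$ is \emph{balanced} for $\mu$ if
\[ \int_X \sigma_z(w,y) \,\mu(dz) \le 36\delta \qquad \text{for all } y \in X. \]
\end{definition}

Roughly speaking, no direction at a balanced point carries more than half of the first moment.

\begin{theorem}[Wasserstein contraction]\label{th:Wcont}
Let $X$ be separable and $\mu,\nu \in \cP^1(X)$.
\begin{enumerate}[{\rm (i)}]
\item We have $d(\beta(\mu),\beta(\nu)) \le W_1(\mu,\nu)$.
\item Every foot of $\beta(\mu)$ is balanced for $\mu$, and every balanced point lies within $120\delta$ of $\beta(\mu)$.
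\item Every balanced point $w$ belongs to $\cB(\mu,88\delta m+6400\delta^2)$, where $m:=\int_X d(w,z) \,\mu(dz)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Integrating the first inequality in \eqref{eq:Az} against couplings gives $\|A_\mu(r)-A_\nu(r)\| \le W_1(\mu,\nu)$. We apply \eqref{eq:comp} for $A_\mu$ to the constant curves $\xi \equiv \beta(\mu)$ and $\zeta \equiv \beta(\nu)$. Since the vector field of $A_\nu$ vanishes at $\beta(\nu)$, we obtain $0 \le -d(\beta(\mu),\beta(\nu))+W_1(\mu,\nu)$.

(ii) The first claim follows from \eqref{eq:rest} and \eqref{eq:Az}. For the second, let $w,w'$ be balanced, and suppose that $D:=d(w,w') \ge 44\delta$. For each $z$, the products $(w'|z)_w$ and $(w|z)_{w'}$ add up to $D$, so at least one of them is $\ge 22\delta$. If both are, then $\sigma_z(w,w')+\sigma_z(w',w) \ge D$. If, say, $(w'|z)_w<22\delta$, then this sum equals
\[ d(w',z)-d(w,z)=D-2(w'|z)_w>D-44\delta. \]
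Integration gives $D-44\delta \le 72\delta$. Thus any two balanced points are within $116\delta$ of each other, and the claim follows.

(iii) Put $a:=d(w,y)$ and $b:=d(w,z)$. If $(y|z)_w \ge 22\delta$, we use $d(y,z) \ge |a-b|$. Otherwise $d(y,z) \ge a+b-44\delta$, and hence $d^2(y,z) \ge (a+b)^2-88\delta(a+b)$. In both cases,
\[ d^2(y,z)-b^2 \ge a^2-2a\sigma_z(w,y)-88\delta(a+b). \]
The integral of the right-hand side is at least $a^2-160\delta a-88\delta m \ge -6400\delta^2-88\delta m$.
\end{proof}

In a complete $\R$-tree, the usual barycenter is balanced by the first-order condition for a minimum. It is therefore within $120\delta$ of $\beta(\mu)$, and there $\delta>0$ is arbitrary.

\section{A law of large numbers}\label{sc:LLN}

We now compose the flows of different operators over the shrinking time steps
\[ \tau_n:=\log\frac{n}{n-1} \qquad (n \ge 2). \]
The first result applies to cyclic orders, as in the no dice theorem of \cite{LP1}, and almost surely to independent, identically distributed choices.

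\begin{theorem}[Deterministic approximation]\label{th:nodice}
Let $A_1,\ldots,A_m$ be $K$-monotone operators with $K>0$. Let $(i_n)_{n \ge 2}$ be a sequence in $\{1,\ldots,m\}$ in which each $j$ has an asymptotic frequency $\alpha_j$. Then, for every $S_1 \in \hX$, the sequence
\[ S_n:=\Phi^{A_{i_n}}_{\tau_n}(S_{n-1}) \]
converges to the rest point $p$ of $\sum_j \alpha_j A_j$. If $A_j=A^{f_j}$ for roughly $K$-convex functions $f_j$ with error $\ve$, then
\begin{equation}\label{eq:min}
\sum_{j=1}^m \alpha_j (f_j)_{40\delta}(p) \le \inf_X \sum_{j=1}^m \alpha_j f_j+\ve+512K\delta^2.
\end{equation}
\end{theorem}

\begin{proof}
Let $V_j$ be the vector field of $A_j$. The barrier is common to all of them, so $\sum_j \alpha_j V_j(p)=0$. Set $i(t):=i_n$ for $t \in [\log(n-1),\log n)$. Let $\xi$ be the piecewise $C^1$-solution of $\dot{\xi}=V_{i(t)}(\xi)$ with $\xi(0)=S_1$, so that $\xi(\log n)=S_n$. The function
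\[ U(t):=\int_0^t e^s\, V_{i(s)}(p) \,ds \]
satisfies $U(\log n)=\sum_{k=2}^n V_{i_k}(p)=o(n)$, and hence $e^{-t}U(t) \to 0$ as $t \to \infty$.

Take a tame closed ball $\Omega$ of $\cK$ around $p$. By Lemma~\ref{lm:Euler}, there is $\tau>0$ such that $p+\tau V_j(p) \in \Omega$ for all $j$. We compare $\xi$ with
\[ \zeta(t):=p+\int_0^t e^{-(t-s)/\tau}\, V_{i(s)}(p) \,ds. \]
This is a convex combination of $p$ and the points $p+\tau V_j(p)$, so it lies in $\Omega$. Integration by parts shows that
\[ \zeta(t)-p=e^{-t}U(t)-\bigg( \frac{1}{\tau}-1 \bigg) \int_0^t e^{-(t-s)/\tau} e^{-s}U(s) \,ds \ \to\ 0. \]
Since each $V_j$ is Lipschitz on $\Omega$, it follows that
\[ \dot{\zeta}(t)-V_{i(t)}\big(\zeta(t)\big)=V_{i(t)}(p)-V_{i(t)}\big(\zeta(t)\big)-\frac{\zeta(t)-p}{\tau} \ \to\ 0. \]
Applying \eqref{eq:comp} on each interval $[\log(n-1),\log n)$, we find
\[ \frac{d^+}{dt} d\big(\xi(t),\zeta(t)\big) \le -Kd\big(\xi(t),\zeta(t)\big)+o(1). \]
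As $K>0$, this implies $d(\xi(t),\zeta(t)) \to 0$, and thus $S_n \to p$.

For \eqref{eq:min}, average \eqref{eq:sub} at $r=p$ with the weights $\alpha_j$. Then use \eqref{eq:rest} and the inequality $u^2/2-32\delta u \ge -512\delta^2$.
\end{proof}

We return to barycenters, and write $\Phi^z_t:=\Phi^{A_z}_t$. By \eqref{eq:sigma} and \eqref{eq:Az}, we have $A_z(r,y) \ge r(y)-d(z,y)-84\delta$. Arguing as in \eqref{eq:rate} and integrating, we obtain
\begin{equation}\label{eq:toward}
d\big(\Phi^z_t(r),y\big) \le e^{-t}d(r,y)+(1-e^{-t})\big\{ d(z,y)+84\delta \big\}
\end{equation}
for all $y \in X$. Let $\gamma$ be a minimal geodesic from $x \in X$ to $z$. Taking $y=x$ and $y=z$ in \eqref{eq:toward} and applying Lemma~\ref{lm:geod} to a foot, we see that $\Phi^z_t(x)$ stays within $94\delta$ of $\gamma(1-e^{-t})$ for all $t$. Since $1-e^{-\tau_n}=1/n$, the map $\Phi^z_{\tau_n}$ plays the role of Sturm's $n$-th step. Its error in \eqref{eq:toward} is only $84\delta/n$.

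\begin{theorem}[Law of large numbers]\label{th:LLN}
Let $X$ be separable, and let $(Z_n)_{n \ge 1}$ be a stationary ergodic sequence of $X$-valued random variables with distribution $\mu \in \cP^1(X)$; for instance, an independent, identically distributed sequence. Define
\[ S_1:=Z_1, \qquad S_n:=\Phi^{Z_n}_{\tau_n}(S_{n-1}). \]
Then $S_n$ converges to $\beta(\mu)$ in $\hX$ almost surely.
\end{theorem}

\begin{proof}
Fix $\alpha>0$. By separability and the finiteness of the first moment, there is a Borel map $\psi:X \lra X$ with finite range such that $\int_X d(z,\psi(z)) \,\mu(dz)<\alpha$. Let $(S'_n)$ be the sequence built from $Z'_n:=\psi(Z_n)$. By Birkhoff's ergodic theorem and Theorem~\ref{th:nodice}, it converges almost surely to $\beta(\psi_*\mu)$. This point is within $\alpha$ of $\beta(\mu)$ by Theorem~\ref{th:Wcont}(i).

Integrating \eqref{eq:comp} with the help of \eqref{eq:Az} gives
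\[ d(S_n,S'_n) \le \frac{n-1}{n}d(S_{n-1},S'_{n-1})+\frac{1}{n}d(Z_n,Z'_n). \]
By induction, $d(S_n,S'_n) \le n^{-1}\sum_{k=1}^n d(Z_k,Z'_k)$. Using the ergodic theorem again, we conclude that $\limsup_{n \to \infty} d(S_n,\beta(\mu)) \le 2\alpha$ almost surely. It remains to let $\alpha \to 0$ along a sequence.
\end{proof}

It is remarked in \cite{Oh2} that central limit theorems are hard to formulate in this generality. The balancing condition gives one along each geodesic, at scales larger than $\delta$. Fix $a,b \in X$. The $1$-Lipschitz function $\pi(r):=(r|b)_a$ on $\hX$ measures the position along a minimal geodesic from $a$ to $b$. For $t \in (0,d(a,b))$ and $z \in X$, put
\[ g_t(z):=\begin{cases} d(a,z)-t & \text{if } \pi(z)>t, \\ 0 & \text{if } \pi(z)=t, \\ d(a,b)-d(b,z)-t & \text{if } \pi(z)<t. \end{cases} \]
Let $\cN$ denote the standard normal distribution function.

\begin{proposition}[Gaussian fluctuations]\label{pr:BE}
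Let $X$ be separable, and let $\mu_n$ be the empirical measure of $n$ independent samples from a probability measure $\mu$ of finite third moment. Denote by $m_t$, $s_t^2$ and $\kappa_t$ the mean, the variance and the third absolute central moment of $g_t$ under $\mu$, and assume $s_t>0$. Then
\begin{align*}
\bP\big[ \pi(\beta(\mu_n))>t+84\delta \big] &\le \cN\bigg( \frac{\sqrt{n}\,m_t}{s_t} \bigg)+\frac{3\kappa_t}{s_t^3\sqrt{n}}, \\
\bP\big[ \pi(\beta(\mu_n)) \ge t-84\delta \big] &\ge \cN\bigg( \frac{\sqrt{n}\,m_t}{s_t} \bigg)-\frac{3\kappa_t}{s_t^3\sqrt{n}}.
\end{align*}
\end{proposition}

\begin{proof}
Let $\nu \in \cP^1(X)$ satisfy $\pi(\beta(\nu))<t-84\delta$, and let $w$ be a foot of $\beta(\nu)$, so that $\pi(w)<t-80\delta$. We claim that
\begin{equation}\label{eq:gt}
\sigma_z(w,b) \ge g_t(z)+t-\pi(w)-44\delta \qquad \text{for all } z \in X.
\end{equation}
If $\pi(z)<t$, this follows from \eqref{eq:sigma} and $d(w,b) \ge d(a,b)-\pi(w)$. If $\pi(z) \ge t$, then \eqref{eq:hyp} gives $(w|z)_a \le \pi(w)+\delta$. Since $d(a,w) \ge \pi(w)$, we get
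\[ d(w,z) \ge d(a,z)-\pi(w)-2\delta. \]
Combining this with $d(w,b) \ge d(a,b)-\pi(w)$, we find $(b|z)_w \ge \pi(z)-\pi(w)-\delta \ge 22\delta$. Thus $\sigma_z(w,b)=d(w,z)$, and \eqref{eq:gt} follows from $g_t(z) \le d(a,z)-t$.

Since $w$ is balanced for $\nu$, \eqref{eq:gt} yields $\int_X g_t \,d\nu<0$. Interchanging $a$ and $b$ shows likewise that $\pi(\beta(\nu))>t+84\delta$ implies $\int_X g_t \,d\nu>0$. Hence
\[ \bP\big[ \pi(\beta(\mu_n))>t+84\delta \big] \le \bP\bigg[ \int_X g_t \,d\mu_n>0 \bigg] \le \bP\big[ \pi(\beta(\mu_n)) \ge t-84\delta \big]. \]
By the Berry--Esseen theorem \cite[\S XVI.5]{Fe}, the middle term differs from $\cN(\sqrt{n}\,m_t/s_t)$ by at most $3\kappa_t/(s_t^3\sqrt{n})$.
\end{proof}

For $X=\R$ and $a=0<b$, we have $g_t(z)=z-t$, as in the classical theorem. In general, the proposition describes the fluctuations only while $s_t/\sqrt{n}$ is large compared with $\delta$.

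We close with two questions.

\begin{remark}[Further problems]\label{rm:final}
\begin{enumerate}[(a)]
\item For fixed $\mu$, Proposition~\ref{pr:BE} does not determine a limit law as $n \to \infty$. It would be interesting to know whether $\sqrt{n}\,d(\beta(\mu_n),\beta(\mu))$ converges in distribution when $X$ is a Cayley graph of a hyperbolic group and $\mu$ has finite second moment.
\item Section~\ref{sc:mono} uses hyperbolicity only through Lemma~\ref{lm:foot}. With other constants, it applies to every space at bounded distance from its injective hull. Which non-hyperbolic spaces of this kind carry enough monotone slopes for a law of large numbers?
\end{enumerate}
\end{remark}

\end{document}
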